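# Generalization Guarantees for Neural Networks at Optimal Width via the Low-rank Structure of the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained by gradient descent on the square loss generalizes if its labels lie close to the leading singular directions of its Jacobian and it is wide enough. We determine how wide it must be. Let $R$ be the neural tangent kernel norm of the part of the labels to be learned. For smooth activations we prove a multiclass generalization bound that holds at every width $k$ and every training time. Finite width contributes a term of order $R^4/k$, and the statistical error is of order $R^2/n$ up to logarithms. This strengthens the main theorem of Oymak, Fabian, Li and Soltanolkotabi: the exponent of the spectral cut-off in the width drops from eight to four, the dependence of the width on the training time disappears, and the bias and variance terms are squared up to logarithms. For ReLU networks, finite width contributes $(R^8/k)^{1/3}$. We show that both thresholds, $k\approx R^4$ and $k\approx R^8$, are optimal, the first up to logarithms. There are noiseless problems on which gradient descent, run at smaller widths, misclassifies a constant fraction of the data.

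## 1 Introduction

### 1.1 Motivation and contributions

Many guarantees for overparameterized networks require a width that is polynomial in the inverse of the smallest eigenvalue of a kernel matrix. On structured data this eigenvalue is tiny or zero. Oymak, Fabian, Li and Soltanolkotabi [1] avoid it by splitting the Jacobian spectrum at a normalized cut-off $\bar\alpha$ and fitting only the labels above the cut-off. Their main theorem gives a test error of order $n^{-1/2}$ at width $\Gamma^4\log n/(\zeta^4\bar\alpha^8)$, where $\Gamma$ measures the training time and $\zeta$ is a precision level. Later analyses of the square loss give other sufficient widths (Section 3.5). This paper identifies the correct order.

- **A bound at every width:** We replace the width assumption by an additive error term that does not depend on the training time. In the setting of [1], width $\log(2K)/(\zeta^4\bar\alpha^4)$ suffices, where $K$ is the number of classes.
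- **Fast rates:** The variance term $\sqrt{KR^2/n}$ of [1] becomes $R^2\log^2(2nK)/n$, and the bias term is squared. The bound holds with high probability for the last iterate.
- **Matching lower bounds:** We extend the theory to ReLU and prove that the exponents for smooth and ReLU networks are both sharp. The lower bounds concern the test error of the actual gradient descent iterates.
- **Arbitrary initialization:** The improvements in width and rate carry over to pretrained networks.

### 1.2 Model and training

We use the model of [1]. The network is
$$f(x;W)=V\phi(Wx),\qquad W\in\mathbb R^{k\times d},\quad V\in\mathbb R^{K\times k}.$$
We write $w_j$ for the rows of $W$ and $v_j$ for the columns of $V$. An activation is called *smooth* if $|\phi(0)|,|\phi'|,|\phi''|\le1$. A general bound $B$ is absorbed by replacing $(\phi,V)$ with $(\phi/B,BV)$. For ReLU we set $\phi'(z)=\mathbf 1\{z>0\}$.

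The samples $(x_i,y_i)_{i\le n}$ are i.i.d., with $\|x_i\|=1$ and one-hot labels $y_i\in\mathbb R^K$. The inputs are the rows of $X$, and $\rho=\|X\|^2/n\le1$. Labels and predictions are stacked class by class into $y,f(W)\in\mathbb R^{nK}$, and $\mathcal J(W)$ is the Jacobian of $f(W)$. The matrix $V$ is fixed, and $W$, viewed as a vector, is trained by
$$W_{\tau+1}=W_\tau-\eta\,\mathcal J(W_\tau)^Tr_\tau,\qquad r_\tau=f(W_\tau)-y .$$

*Random initialization* means that $W_0$ has i.i.d. $\mathcal N(0,1)$ entries and $V$ has i.i.d. uniform entries in $\{\pm\nu/\sqrt{kK}\}$. Throughout, $T\ge1$ is the number of iterations, and
$$\eta\le\frac1{\nu^2\|X\|^2},\qquad t:=\frac{\eta T\nu^2n}{K}.\tag{1.1}$$
We call $t$ the effective time. The test error $\mathrm{Err}(W)$ is the probability that the class of a fresh sample is not the unique maximizer of $f(x;W)$. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants.

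## 2 Components of the theory

### 2.1 Prelude: fitting a single sample

One sample already shows what finite width must cost. Take $\phi(z)=\omega^{-2}\sin(\omega z)$ with $\omega\ge1$, and a real-valued label $y=ae_1$. The tangent kernel at the sample is $\mathbb E\,\phi'(g)^2\ge1/(2\omega^2)$, where $g\sim\mathcal N(0,1)$. So the label has squared kernel norm at most $R^2:=2a^2\omega^2$.

On the other hand, $|f_1(x;W)|\le\nu\sqrt{k/K}\,\omega^{-2}$ for every $W$. If $a$ is twice this value, then
$$\|f(W)-y\|^2\ge\frac{a^2}4=\frac1{64}\cdot\frac{KR^4}{\nu^2k}\qquad\text{for all }W.\tag{2.1}$$
We will show that gradient descent matches this order, up to a factor that is at most logarithmic and is constant for fixed $K$.

### 2.2 Information spaces and targets

Let $\Phi(x)$ be the function $w\mapsto\phi'(w^Tx)x$, viewed in $L^2$ of the standard Gaussian measure. The tangent kernel [2] and its multiclass matrix are
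$$\kappa(x,x')=\langle\Phi(x),\Phi(x')\rangle,\qquad \Sigma=I_K\otimes[\kappa(x_i,x_j)]_{i,j}.$$
Note that $\|\Sigma\|\le\|X\|^2$.

**Definition 2.1 (Target).** A *target* is a pair $(\bar y,R)$ with $R>0$, $\bar y\in\operatorname{range}\Sigma$ and $\bar y^T\Sigma^\dagger\bar y\le R^2$.

Any $h_1,\dots,h_K\in L^2$ give a target with $\bar y_{i\ell}=\langle h_\ell,\Phi(x_i)\rangle$ and $R^2=\sum_\ell\|h_\ell\|^2$. Indeed, $\bar y=Ph$ for an operator $P$ with $PP^*=\Sigma$.

The principal example comes from [1]. Fix a cut-off
$$\alpha_0=\bar\alpha\,n^{1/4}\sqrt{K\|X\|}\in\big(0,\|\Sigma\|^{1/2}\big].$$
The *information space* $\mathcal I$ is spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\alpha_0^2$. The *nuisance space* $\mathcal N$ is its orthogonal complement. Assuming $\Pi_{\mathcal I}y\neq0$, the *spectral target* is $\bar y=\Pi_{\mathcal I}y$ with $R^2=\bar y^T\Sigma^\dagger\bar y\le n/\alpha_0^2$. For this target we write
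$$b=\|\Pi_{\mathcal N}y\|^2/n,\qquad \Gamma=t\alpha_0^2/n.$$

In this notation, Theorem 3.2 of [1] states the following. If $\phi$ is smooth, $\zeta\le1/2$, $\Gamma\ge1$, $\nu=\zeta/(50\sqrt{\log 2K})$ and $k\gtrsim\Gamma^4\log n/(\zeta^4\bar\alpha^8)$, then with probability $1-\delta-(2K)^{-100}$,
$$\mathrm{Err}(W_T)\lesssim\Big(1+\frac{\Gamma\sqrt K}{\alpha_0}\Big)(\sqrt b+\zeta)+\sqrt{\frac{KR^2+\log(2/\delta)}n}+e^{-\Gamma}.\tag{2.2}$$

## 3 Main results

Fix $\delta\in(0,1/2]$, and put $\Lambda=\log(2/\delta)$ and $\chi=\min\{K,\log(2k/\delta)\}$. The statistical error is measured by
$$\mathcal G(v)=\min\left\{\frac{(1+v)\log^2(2nK)+\Lambda}n,\ \sqrt{\frac{Kv+\Lambda}n}\right\}.$$
The optimization error is that of kernel gradient descent on the target:
$$\mathrm{Opt}=\frac1n\Big\|\Big(I-\frac{\eta\nu^2}K\Sigma\Big)^{\lfloor T/2\rfloor}\bar y\Big\|^2 .$$
We always have $\mathrm{Opt}\le2R^2/t$, by Lemma 5.1. For the spectral target we also have $\mathrm{Opt}\le(1-\Gamma/T)^{T-1}\le e^{1-\Gamma}$.

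### 3.1 Results for random initialization

In this section the target, $\eta$ and $T$ may depend on the sample but not on the initialization.

**Theorem 3.1 (Smooth activations).** Let $\phi$ be smooth, let $k\ge1$ and $\nu>0$ be arbitrary, and let $(\bar y,R)$ be a target. Set
$$\mathcal E=\underbrace{\frac{\|y-\bar y\|^2}n}_{\text{bias}}+\underbrace{\nu^2\Lambda}_{\text{initial output}}+\underbrace{\frac{\rho KR^2}k\Big(\Lambda+\frac{\chi R^2}{\nu^2}\Big)}_{\text{finite width}} .$$
With probability at least $1-\delta$ the following holds. If
$$2\eta\nu\|X\|\,\|r_0\|\le\sqrt k,\tag{3.1}$$
then
$$\frac{\|r_T\|^2}n\lesssim\mathcal E+\mathrm{Opt},\qquad \mathrm{Err}(W_T)\lesssim\mathcal E+\mathrm{Opt}+\mathcal G(R^2+t\mathcal E).\tag{3.2}$$

On the same event, $\|r_0\|\lesssim(1+\nu\sqrt\Lambda)\sqrt n$. So (3.1) can be met at any width by decreasing the step size. The bound on $\|r_T\|$ holds for arbitrary real labels, and (2.1) shows that its $R^4$ term is optimal up to the factor $\chi$.

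**Corollary 3.2 (The setting of [1]).** Let $\phi$ be smooth and take the spectral target. Let $\zeta\le1/2$, $\nu=\zeta/(50\sqrt{\log2K})$, $\delta\ge(2K)^{-100}$ and $\Gamma\geq1$. If
$$k\ge\frac{C\log(2K)}{\zeta^4\bar\alpha^4},$$
then with probability at least $1-\delta$, both (2.2) and the following bound hold:
$$\mathrm{Err}(W_T)\lesssim\Big(1+\frac{\Gamma\log^2(2nK)}{\alpha_0^2}\Big)(b+\zeta^2)+\frac{(1+R^2)\log^2(2nK)+\Lambda}n+e^{-\Gamma}.$$

**Theorem 3.3 (ReLU).** Let $\phi$ be the ReLU, let $k\ge1$ and $\nu>0$ be arbitrary, and let $(\bar y,R)$ be a target. Set
$$\mathcal E_+=\frac{\|y-\bar y\|^2}n+\nu^2\Lambda+\frac{\rho KR^2\log(2n/\delta)}k+\rho\chi\Big(\frac{KR^8}{\nu^2k}\Big)^{1/3}.$$
With probability at least $1-\delta$, some $\tau\le T$ satisfies
$$\frac{\|r_\tau\|^2}n\lesssim\mathcal E_++\mathrm{Opt},\qquad\mathrm{Err}(W_\tau)\lesssim\mathcal E_++\mathrm{Opt}+\mathcal G(R^2).$$
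If $t\mathcal E_+\le cR^2$, one can take $\tau=T$.

- **The width is set by the labels:** The finite-width terms depend on the spectrum only through $R$. A small eigenvalue costs nothing unless the target has weight on it.
- **Longer training needs no extra width:** In Theorem 3.1, the contribution of $t\mathcal E$ to the variance is absorbed by $\mathcal E$ for all $t\le n/\log^2(2nK)$.
- **Paired initialization:** If the neurons are drawn in pairs $(w_j,v_j),(w_j,-v_j)$, both theorems hold without the term $\nu^2\Lambda$.

### 3.2 Lower bounds on the width

Suppose that $(y,R)$ is itself a target, $K$ is fixed, $\nu$ is a small constant and $t$ is a large constant times $R^2$. Suppose also that $n$ is large and polynomial in $R$. The theorems above give small test error at width $CR^4$ for smooth activations and $CR^8$ for ReLU. Neither exponent can be lowered. For the smooth case we use the fixed activation
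$$\phi_*(z)=\frac12\sum_{i\ge1}\frac{\sin(2^iz)}{i^24^i}.$$

**Theorem 3.4.** There are absolute constants $c,C,p>0$ with the following property. Let $K=d=2$, $\nu\le c$ and $n\ge C$, and use random initialization with any step size allowed by (1.1). For each activation below and for arbitrarily large $R$, there is a distribution such that $(y,R)$ is a target for every sample, and yet $\mathrm{Err}(W_T)\ge p$ with probability at least $0.9$ in the stated range.

(a) For $\phi=\phi_*$: whenever $t=\Gamma R^2$ with $\Gamma\ge1$, and $C\Gamma^2\log^8R\le\nu^2k\le cR^4/\log^8R$.

(b) For the ReLU: whenever $C\le t\le cR^4$ and $C\le\nu^2k\le cR^8$.

In the example for (a), the nonzero eigenvalues of $\Sigma$ are $\gtrsim n/R^2$ for a typical sample. One can then take $b=0$ and $\bar\alpha\asymp1/R$, so the power $\bar\alpha^{-4}$ in Corollary 3.2 is optimal too. In (b), the kernel model succeeds at time $CR^2$, while the network still fails at time $cR^4$.

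Part (a) establishes optimality over the class of smooth activations. It leaves open whether a particular analytic activation, such as softplus, admits a smaller exponent.

### 3.3 Generalization guarantees with arbitrary initialization

**Theorem 3.5.** Let $\phi$ be smooth. Let $W_0$ and $V$ be independent of the sample, with $|V_{\ell j}|\le\nu/\sqrt{kK}$, and put $A=\mathcal J(W_0)$. With probability at least $1-\delta$, condition (3.1) implies (3.2) for every nonzero $\Delta\in\mathbb R^{kd}$, where now
$$R^2=\frac{\nu^2\|\Delta\|^2}K,\qquad\mathcal E=\frac{\|r_0+A\Delta\|^2}n+\frac{\rho\nu^2\|\Delta\|^4}k,\qquad\mathrm{Opt}=\frac{\|(I-\eta AA^T)^{\lfloor T/2\rfloor}A\Delta\|^2}n .$$

To compare with [1, Theorem 3.3], let $A_{\mathcal I}$ be the truncation of $A$ to singular values at least $\nu\bar\alpha n^{1/4}\|X\|^{1/2}$, and take $\Delta=-A_{\mathcal I}^\dagger r_0$. If $\|r_0\|\le C_r\sqrt n$, the finite-width term is at most $C_r^2\zeta^2$ once $k\ge C_r^2/(\nu^2\zeta^2\bar\alpha^4)$. The width required in [1] is larger by the factor $\Gamma^4/\bar\alpha^4$.

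### 3.4 Case study: mixture models

Suppose each class has $Q$ unit-norm centers, and the kernel matrix of all $KQ$ centers has smallest eigenvalue $\lambda>0$. Let $\sigma^2$ be the average squared distance from a training input to the nearest center of its class.

**Corollary 3.6.** Let $\phi$ be smooth and $\zeta\le1$. Take $\nu^2=\zeta/\Lambda$, $\eta\le1/(\nu^2n)$, $t=KQ/(\lambda\zeta)$ and $k\ge C\chi\Lambda K^3Q^2/(\lambda\zeta)^2$. With probability at least $1-\delta$, if $\sigma^2\le\zeta\lambda/Q$ then
$$\mathrm{Err}(W_T)\lesssim\zeta+\frac{KQ\log^2(2nK)}{\lambda n}+\frac\Lambda n .$$

Up to logarithms, a fixed accuracy thus needs width $K^3Q^2/\lambda^2$ and $KQ/\lambda$ samples. The corresponding quantities in [1, Theorem 3.5] are $K^8Q^4/\lambda^4$ and $K^2Q/\lambda$.

### 3.5 Prior art

**Square loss.** Arora et al. [3] introduced the complexity measure $y^T\Sigma^{-1}y$. Their width depends on the smallest eigenvalue, as does that of the recent alignment-based analysis [9]. The table lists widths under which other analyses reach the accuracy $R^2/t$ of the kernel model at time $t$, for $1\le R^2\le t$. It suppresses logarithms and factors of $K$ and $d$. Our rows use paired initialization with $\nu=1$.

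| Work | Activation | Width |
|---|---|---|
| Richards and Kuzborskij [4] | smooth | $t^5$ |
| Oymak et al. [1] | smooth | at least $t^4$ |
| Lei, Jin and Ying [5] | smooth | $t^3$ |
| Boix-Adserà and Littwin [6] (gradient flow, training loss) | smooth | $t^3/R^2$ |
| Nguyen and Mücke [7] | smooth | $tR^4$ |
| **Theorem 3.1** | smooth | $tR^2$ |
| Zhou et al. [8] (deep networks) | ReLU | at least $t^7$ |
| **Theorem 3.3** | ReLU | $t^3R^2$ |

The entry for [7] is their width $t^{3-4r}$ under a source condition of order $r\le1/2$, for which $R^2=t^{1-2r}$. Ours is then $t^{2-2r}$, and the two agree at $r=1/2$. The works [4, 5, 7, 8] also bound the excess regression risk under label noise, which we do not address.

The closest result to our optimization theorem is [6]. It shows that gradient flow stays within $O(t/\sqrt k)$ of its linearization, and that this is tight for general smooth models. We ask only for an upper bound on the loss. This lets us replace $t$ by $R^2$ and cover discrete steps and ReLU.

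**Logistic loss.** For data separable with margin $\gamma$, width $\gamma^{-8}$ suffices for ReLU [10] and $\gamma^{-4}$ for smooth activations [11], up to logarithms. These works also obtain fast rates. Their exponents parallel ours, for a different loss and under a separability assumption. The width lower bounds in [10, 12] are much smaller than these upper bounds. Our thresholds concern the product $\nu^2k$, in agreement with the known fact that a large scale and paired initialization can substitute for width [12, 13, 14].

**Statistical learning theory.** Complexity bounds in terms of the Frobenius distance from initialization, with at most logarithmic dependence on the width, appear in [15, 16, 17]. For a fixed output layer, Lemma 5.5 gives such a bound with no logarithm and constant one. Its contraction step is that of [18]. The passage to fast rates through covering numbers follows [19], and treating the class index as part of the input follows [20].

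## 4 Technical approach and general theory

Consider a general model $f:\mathbb R^p\to\mathbb R^N$ with iterates $\theta_{\tau+1}=\theta_\tau-\eta\mathcal J(\theta_\tau)^Tr_\tau$, where $r_\tau=f(\theta_\tau)-y$. Put $A=\mathcal J(\theta_0)$.

**Assumption 1.** For all $\theta,\theta'$ we have $\|\mathcal J(\theta)\|\le\beta$ and
$$f(\theta')-f(\theta)=\int_0^1\mathcal J(\theta+s(\theta'-\theta))(\theta'-\theta)\,ds.$$

**Definition 4.1 (Reference dynamics).** Let $0\preceq S\preceq\beta^2I$, $q_0\in\operatorname{range}S$ and $D>0$, with $q_0^TS^\dagger q_0\le D^2$. Define
$$q_\tau=(I-\eta S)^\tau q_0,\qquad c_\tau=\eta\sum_{j<\tau}q_j,\qquad s_\tau=(S-AA^T)c_\tau .$$

As in [1], we compare the iterates with a linear process. The argument differs in three ways.

1. The comparison uses a distance potential in parameter space, as in [4, 10], but with a moving comparator. No condition number enters.
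2. The matrix $AA^T$ has to approximate $S$ only on the vectors $c_\tau$, and only on average over time.
3. The comparison is stopped before it can fail. By that time the residual is already as small as we claim.

As a result, the perturbation of the Jacobian does not have to be small.

**Theorem 4.2 (Meta theorem).** Let Assumption 1 hold, and let $\eta\le1/\beta^2$, $T\ge1$ and $\epsilon>0$. Put $m=\min\{T,\lfloor D^2/(200\eta\epsilon^2)\rfloor\}$. Suppose that

- (H1) $\|r_0-q_0\|\le\epsilon$;
- (H2) $\|\mathcal J(\theta)-A\|\le\epsilon/D$ whenever $\|\theta-\theta_0\|\le3D$;
- (H3) $\sum_{\tau<m}\|s_\tau\|^2\le m\epsilon^2$.

Let $\omega=\|q_{\lfloor T/2\rfloor}\|+50\epsilon$. Then the following hold.

(i) Some $\tau_*\le T$ satisfies $\|r_{\tau_*}\|\le\omega$ and $\|\theta_{\tau_*}-\theta_0\|\le3D$.

(ii) If $m=T$, then $\|r_T\|\le2\omega$ and $\|\theta_T-\theta_0\|\le3D$.

(iii) If $\mathcal J$ is $L$-Lipschitz and $2\eta L\|r_0\|\le1$, then $\|r_T\|\le\omega$ and $\|\theta_T-\theta_0\|\le5D+71\sqrt{\eta T}\,\epsilon$.

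## 5 Proofs

### 5.1 Proofs for the general theory (Theorem 4.2)

#### 5.1.1 Preliminary lemmas

**Lemma 5.1.** For $\eta\le1/\beta^2$, the sequence $\|q_\tau\|$ is nonincreasing, $Sc_\tau=q_0-q_\tau$, and
$$\eta\sum_{\tau\ge0}\|q_\tau\|^2\le\eta\sum_{\tau\ge0}\langle q_0,q_\tau\rangle\le D^2,\qquad c_\tau^TSc_\tau\le D^2,$$
$$\|q_\tau\|^2\le\frac{D^2}{\eta(\tau+1)},\qquad\|c_\tau\|^2\le\eta\tau D^2 .$$
Each term $\langle q_0,q_\tau\rangle$ is nonnegative.

*Proof.* Let $q_0$ have coefficient $a$ on an eigenvector of $S$ with eigenvalue $\mu\in(0,1/\eta]$. The coefficients of $q_\tau$ and $c_\tau$ are $(1-\eta\mu)^\tau a$ and $(1-(1-\eta\mu)^\tau)a/\mu$. Since $\sum a^2/\mu\le D^2$, this gives every claim except the second display. That display follows from the first by monotonicity and Cauchy–Schwarz. ∎

The next lemma combines the argument of [1, Lemma 6.3] with the usual bound on the distance travelled by a descent method [6, 13].

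**Lemma 5.2.** Let $\eta\le1/\beta^2$ and $g_\tau=\mathcal J(\theta_\tau)^Tr_\tau$. Let $\bar{\mathcal J}$ be the average of $\mathcal J$ over the segment $[\theta_\tau,\theta_{\tau+1}]$, and put $\xi=\|\bar{\mathcal J}-\mathcal J(\theta_\tau)\|$. Then
$$\|r_{\tau+1}\|^2\le\|r_\tau\|^2-\eta\|g_\tau\|^2+2\eta\xi\|r_\tau\|\|g_\tau\|\le(1+\eta\xi^2)\|r_\tau\|^2 .\tag{5.1}$$
If $\mathcal J$ is $L$-Lipschitz and $2\eta L\|r_0\|\le1$, then $\|r_\tau\|$ is nonincreasing, and $\|\theta_T-\theta_\tau\|^2\le2\eta T\|r_\tau\|^2$ for $\tau\le T$.

*Proof.* Expanding the square of $r_{\tau+1}=r_\tau-\eta\bar{\mathcal J}g_\tau$ and using $\eta\|\bar{\mathcal J}\|^2\le1$ gives (5.1). In the Lipschitz case $\xi\le L\eta\|g_\tau\|/2$. By induction, $\|r_{\tau+1}\|^2\le\|r_\tau\|^2-\frac\eta2\|g_\tau\|^2$. Hence
$$\|\theta_T-\theta_\tau\|^2\le\eta^2T\sum_{j=\tau}^{T-1}\|g_j\|^2\le2\eta T\|r_\tau\|^2.\qquad∎$$

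#### 5.1.2 Completing the proof of Theorem 4.2

Write $\mathcal J_\tau=\mathcal J(\theta_\tau)$, and define
$$u_\tau=-A^Tc_\tau,\qquad e_\tau=\theta_\tau-\theta_0-u_\tau,\qquad z_\tau=r_\tau-q_\tau .$$
By Lemma 5.1, $Au_\tau=q_\tau-q_0+s_\tau$. In Steps I and II we assume $m\ge1$.

**Step I: The comparator stays bounded.** Since $u_{\tau+1}=u_\tau-\eta A^Tq_\tau$,
$$\begin{aligned}\|u_{\tau+1}\|^2&\le\|u_\tau\|^2-2\eta\langle q_\tau-q_0+s_\tau,q_\tau\rangle+\eta\|q_\tau\|^2\\&\le\|u_\tau\|^2+2\eta\langle q_0,q_\tau\rangle+\eta\|s_\tau\|^2 .\end{aligned}$$
Summing and using (H3) gives $\|u_\tau\|^2\le2D^2+\eta m\epsilon^2\le4D^2$ for $\tau\le m$.

**Step II: The iterates follow the comparator until time $m$.** We prove by induction on $j\le m$ that
$$\|e_j\|^2+\frac\eta2\sum_{\tau<j}\|z_\tau\|^2\le200\,\eta m\epsilon^2\le D^2 .\tag{5.2}$$
The case $j=0$ is trivial. Suppose that (5.2) holds at all indices $\tau<j$. For such $\tau$ we have $\|\theta_\tau-\theta_0\|\le3D$. Write $z_\tau=\mathcal J_\tau e_\tau+h_\tau$, where
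$$h_\tau=(r_0-q_0)+s_\tau+\big[f(\theta_\tau)-f(\theta_0)-A(\theta_\tau-\theta_0)\big]-(\mathcal J_\tau-A)e_\tau .$$
By (H2), the bracket has norm at most $3\epsilon$ and the last term has norm at most $\epsilon$. So $\|h_\tau\|\le5\epsilon+\|s_\tau\|$, and (H3) gives $\sum_{\tau<j}\|h_\tau\|^2\le36m\epsilon^2$.

The error evolves by
$$e_{\tau+1}=(e_\tau-\eta\mathcal J_\tau^Tz_\tau)-\eta(\mathcal J_\tau-A)^Tq_\tau .$$
The first part satisfies
$$\begin{aligned}\|e_\tau-\eta\mathcal J_\tau^Tz_\tau\|^2&\le\|e_\tau\|^2-2\eta\langle z_\tau-h_\tau,z_\tau\rangle+\eta\|z_\tau\|^2\\&\le\|e_\tau\|^2-\frac\eta2\|z_\tau\|^2+2\eta\|h_\tau\|^2 .\end{aligned}$$
Using $\|a+a'\|^2\le(1+\frac1m)(\|a\|^2+m\|a'\|^2)$, we obtain
$$\|e_{\tau+1}\|^2\le\Big(1+\frac1m\Big)\Big(\|e_\tau\|^2-\frac\eta2\|z_\tau\|^2+2\eta\|h_\tau\|^2+\frac{m\eta^2\epsilon^2}{D^2}\|q_\tau\|^2\Big).$$
Unroll this recursion. All powers of $1+1/m$ that appear lie in $[1,\mathrm e]$. By Lemma 5.1, the left side of (5.2) is therefore at most $\mathrm e\,(72+1)\eta m\epsilon^2\le200\eta m\epsilon^2$. This closes the induction. In particular, $\|\theta_\tau-\theta_0\|\le3D$ for all $\tau\le m$.

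**Step III: A good iterate.** If $m\ge1$, then (5.2) gives an index $\tau_*$ with $\lfloor m/2\rfloor\le\tau_*<m$ and $\|z_{\tau_*}\|^2\le800\epsilon^2$. If $m=0$, the same bound holds for $\tau_*=0$ by (H1).

When $m=T$, we have $\|q_{\tau_*}\|\le\|q_{\lfloor T/2\rfloor}\|$. When $m<T$, we have $m+1>D^2/(200\eta\epsilon^2)$, so
$$\|q_{\tau_*}\|^2\le\frac{2D^2}{\eta(m+1)}\le400\epsilon^2 .$$
In both cases $\|r_{\tau_*}\|\le\|q_{\tau_*}\|+29\epsilon\le\omega$. This proves (i).

**Step IV: The last iterate.** If $m=T$, all iterates up to time $T$ lie in the ball of (H2). So (5.1) applies with $\xi\le2\epsilon/D$, and
$$\|r_T\|^2\le\exp(4\eta T\epsilon^2/D^2)\,\omega^2\le\mathrm e^{1/50}\omega^2.$$
This proves (ii).

Under the hypotheses of (iii), Lemma 5.2 gives $\|r_T\|\le\omega$ and $\|\theta_T-\theta_0\|\le3D+\sqrt{2\eta T}\,\omega$. Lemma 5.1 gives $\sqrt{2\eta T}\,\|q_{\lfloor T/2\rfloor}\|\le2D$, and (iii) follows. ∎

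### 5.2 Key lemmas for neural networks

**Lemma 5.3 (Jacobian bounds).** Let $\phi$ be smooth or the ReLU, and let $|V_{\ell j}|\le\nu/\sqrt{kK}$. Then Assumption 1 holds with $\beta=\nu\|X\|$. If $\|Va\|\le C_2\|a\|+C_1\|a\|_1$ for all $a$, then
$$\|\mathcal J(W)-\mathcal J(W')\|\le\|X\|\Big(2C_2+C_1\max_i\|\phi'(Wx_i)-\phi'(W'x_i)\|\Big).$$
For smooth $\phi$, the Jacobian is Lipschitz with $L=\nu\|X\|/\sqrt k$.

*Proof.* The integral identity is the fundamental theorem of calculus for each neuron. The Jacobian maps a direction $U$ to the vectors $V(\phi'(Wx_i)\odot Ux_i)$. The value of $\beta$ follows from $\|V\|\le\nu$ and $\sum_i\|Ux_i\|^2\le\|X\|^2\|U\|_F^2$.

Let $d_i=\phi'(Wx_i)-\phi'(W'x_i)$. Then $\|d_i\odot Ux_i\|\le2\|Ux_i\|$ and $\|d_i\odot Ux_i\|_1\le\|d_i\|\|Ux_i\|$, which gives the perturbation bound. For the last claim, take $C_2=0$ and $C_1=\nu/\sqrt k$, and use $\|d_i\|\le\|W-W'\|_F$. ∎

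**Lemma 5.4 (Random initialization).** Fix the sample. Each of the following holds with probability at least $1-\delta$.

(a) $\|f(W_0)\|^2\lesssim\nu^2n\Lambda$.

(b) $\|Va\|\lesssim\frac\nu{\sqrt k}\big(\|a\|+\sqrt{\chi/K}\,\|a\|_1\big)$ for all $a\in\mathbb R^k$.

(c) For the ReLU and fixed $D>0$, every $W$ with $\|W-W_0\|_F\le3D$ satisfies
$$\max_i\|\phi'(Wx_i)-\phi'(W_0x_i)\|^2\lesssim(kD)^{2/3}+\log(n/\delta).$$

(d) For $S=\nu^2\Sigma/K$ and fixed $q_0,D,\eta,T,\epsilon$ with $\epsilon^2\ge4\beta^2D^2\Lambda/k$, hypothesis (H3) holds.

*Proof.* (a) We have $|\phi(z)|\le1+|z|$. So each of the $nK$ coordinates of $f(W_0)$ is a sum of independent centered subgaussian variables, and has $\psi_2$-norm $\lesssim\nu/\sqrt K$. By the triangle inequality, $\|f(W_0)\|^2$ has $\psi_1$-norm $\lesssim\nu^2n$.

(b) If $\chi=K$, use $\|v_j\|=\nu/\sqrt k$. Otherwise let $s=\lceil K/\chi\rceil$, so that $s\le K$ and $s\chi\le2K$. A $K\times s$ matrix of independent signs has norm at most $C(\sqrt K+\sqrt s+u)$ with probability $1-2e^{-u^2}$ [22, Theorem 4.4.5]. Take $u^2=s\chi$ and a union bound over at most $k^s$ sets of columns. Then every submatrix of $V$ with at most $s$ columns has norm $\lesssim\nu/\sqrt k$.

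Now split $a$ into blocks of $s$ entries, in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\|a\|+\|a\|_1/\sqrt s$, which gives the claim.

(c) This is the standard count of sign changes (see, for example, [21]). Fix $u>0$. The number of $j$ with $|(W_0x_i)_j|\le u$ is binomial with mean at most $ku$. By Chernoff's bound, with probability $1-\delta$ it is at most $2ku+\log(n/\delta)$ for every $i$. Any other neuron must move by more than $u$ to change sign, and at most $9D^2/u^2$ neurons do so. Take $u=(D^2/k)^{1/3}$.

(d) We may assume $m\ge1$. Write $AA^T=\frac1k\sum_jM_j$, where
$$M_j=k\,v_jv_j^T\otimes\big[\operatorname{diag}(\phi'(Xw_j))\,XX^T\operatorname{diag}(\phi'(Xw_j))\big]$$
is evaluated at initialization. These matrices are i.i.d., with $0\preceq M_j\preceq\beta^2I$ and $\mathbb EM_j=S$. Let $\xi_j=m^{-1/2}(M_jc_\tau)_{\tau<m}$. By Lemma 5.1, the inequality $M_j^2\preceq\beta^2M_j$, and the definition of $m$,
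$$\mathbb E\|\xi_j\|^2\le\beta^2D^2,\qquad\|\xi_j\|\le\beta^2\sqrt{\eta m}\,D\le\frac{\beta^2D^2}{14\epsilon}.$$
For i.i.d. vectors of norm at most $M$, Bernstein's inequality [23, Lemma 2] states that with probability $1-\delta$,
$$\Big\|\frac1k\sum_j\xi_j-\mathbb E\xi_1\Big\|\le\frac{2M\Lambda}k+\sqrt{\frac{2\Lambda\,\mathbb E\|\xi_1\|^2}k}.$$
Here the right side is at most $\epsilon/28+\epsilon/\sqrt2<\epsilon$. The square of the left side equals $\frac1m\sum_{\tau<m}\|s_\tau\|^2$. ∎

Under paired initialization, $f(W_0)=0$. Parts (b)–(d) then follow, with different constants, by applying the same arguments to the $k/2$ independent neurons.

### 5.3 Rademacher complexity and generalization bounds

In this section $\phi$ is any 1-Lipschitz function, and $W_0$ and $V$ are fixed, with $|V_{\ell j}|\le\nu/\sqrt{kK}$.

**Lemma 5.5.** Let $x_1,\dots,x_N$ be unit vectors. Let $\gamma_{ij}$ be bounded random variables such that, for each $j$, the variables $\gamma_{1j},\dots,\gamma_{Nj}$ are independent and symmetric. Then
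$$\mathbb E\sup_{\|W-W_0\|_F\le D}\ \sum_{i,j}\gamma_{ij}\,\phi(w_j^Tx_i)\le D\Big(\sum_{i,j}\mathbb E\gamma_{ij}^2\Big)^{1/2}.$$

*Proof.* Replacing the constraint by a penalty separates the neurons. For any $\mu>0$, the supremum is at most
$$\mu D^2+\sum_j\sup_{u\in\mathbb R^d}\Big[\sum_i\gamma_{ij}\,\phi\big((W_0x_i)_j+u^Tx_i\big)-\mu\|u\|^2\Big].$$
For a function $F$, a 1-Lipschitz function $\varphi$ and a symmetric variable $\gamma$,
$$\mathbb E\sup_u\,[F(u)+\gamma\varphi(u^Tx)]\le\mathbb E\sup_u\,[F(u)+\gamma u^Tx].$$
To see this, condition on $|\gamma|$. Twice the left side is at most $\sup_{u,u'}[F(u)+F(u')+|\gamma||(u-u')^Tx|]$. The last absolute value can be dropped by symmetry in $u$ and $u'$, which leaves twice the right side.

Apply this inequality for each $i$ in turn. The expected $j$th supremum is then at most
$$\mathbb E\sup_u\Big[\Big\langle\sum_i\gamma_{ij}x_i,u\Big\rangle-\mu\|u\|^2\Big]=\frac1{4\mu}\sum_i\mathbb E\gamma_{ij}^2 .$$
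Sum over $j$ and optimize $\mu$. ∎

**Lemma 5.6.** With probability at least $1-\delta$ over the sample, every $W$ satisfies
$$\mathrm{Err}(W)\lesssim\frac{\|f(W)-y\|^2}n+\mathcal G\Big(\frac{\nu^2\|W-W_0\|_F^2}K\Big).$$

*Proof.* We first restrict to $\|W-W_0\|_F\le D$, and put $v=\nu^2D^2/K$.

*Covering numbers.* Let $\bar f$ be $f$ clipped coordinatewise to $[0,1]$. Consider the scalar class $(x,\ell)\mapsto\bar f_\ell(x;W)$. If it shatters $N$ pairs $(x_i,\ell_i)$ with margin $1/32$, then so does the unclipped class. Lemma 5.5, with $\gamma_{ij}=\xi_iV_{\ell_ij}$ for independent signs $\xi_i$, then gives $N/32\le\sqrt{vN}$. So the fat-shattering dimension at scale $1/32$ is at most $1024v$.

By [24, Theorem 12.8], a $[0,1]$-valued class whose dimension at this scale is $h$ has, on any $N$ points, an $\ell_\infty$ cover of radius $1/8$ and log-cardinality $\lesssim(1+h)\log^2(2N)$. On any $2n$ inputs, our vector-valued class therefore has such a cover of size at most $\mathsf N$, where $\log\mathsf N\lesssim(1+v)\log^2(2nK)$.

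*First branch of $\mathcal G$.* For $z=(x,y)$, let $a_W(z)$ and $b_W(z)$ be the indicators that $\|\bar f(x;W)-y\|_\infty$ is at least $1/2$ and at least $1/4$, respectively. Then $\mathrm{Err}(W)\le\mathbb Ea_W$ and $\sum_ib_W(z_i)\le16\|f(W)-y\|^2$.

Let $Z=\sup_W[n\mathbb Ea_W-3\sum_ib_W(z_i)]$. With an independent copy $(z_i')$ of the sample, Jensen's inequality gives
$$\mathbb Ee^{Z/2}\le\mathbb E\sup_W\prod_i\exp\big(\tfrac12a_W(z_i')-\tfrac32b_W(z_i)\big).$$
Condition on the unordered pairs $\{z_i,z_i'\}$. Thresholding the errors of the cover elements at $3/8$ gives at most $\mathsf N$ indicator functions. For each $W$, one of them lies between $a_W$ and $b_W$ on the $2n$ points. Replace both $a_W$ and $b_W$ by this indicator, which can only increase the product.

For a fixed indicator, the factors are independent over the random orderings of the pairs. Each has mean $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$. Hence $\mathbb Ee^{Z/2}\le\mathsf N$, and $Z\le2\log(\mathsf N/\delta)$ with probability $1-\delta$.

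*Second branch of $\mathcal G$.* The loss $\min\{1,4\|f(x;W)-y\|^2\}$ dominates the classification error and is 4-Lipschitz in $f$. By vector contraction [25, Corollary 4], its Rademacher complexity is at most
$$\frac{4\sqrt2}n\,\mathbb E\sup_W\sum_i\xi_i^Tf(x_i;W),$$
where the $\xi_i$ are independent and uniform on $\{\pm1\}^K$. Lemma 5.5 with $\gamma_{ij}=\xi_i^Tv_j$ bounds this by $4\sqrt{2Kv/n}$. For a $[0,1]$-valued loss, with probability $1-\delta$ the generalization gap is at most twice the complexity plus $C\sqrt{\Lambda/n}$ [26].

*All radii.* For $j\ge0$, apply the first branch with $v=2^j$ and the second with $Kv=2^j$, each with failure probability $\delta2^{-j-2}$. The additional terms of order $j$ are absorbed by $2^j$. ∎

### 5.4 Proofs of the upper bounds

**Proof of Theorem 3.5.** Apply Theorem 4.2 with
$$S=AA^T,\qquad q_0=-A\Delta,\qquad D=\|\Delta\|,\qquad\epsilon=\|r_0+A\Delta\|+3LD^2,$$
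where $L$ is given by Lemma 5.3. Hypotheses (H1) and (H2) are immediate, and $s_\tau=0$. Also $\epsilon^2\lesssim n\mathcal E$, and (3.1) says that $2\eta L\|r_0\|\le1$. Part (iii) gives
$$\frac{\|r_T\|^2}n\lesssim\mathcal E+\mathrm{Opt},\qquad\frac{\nu^2\|W_T-W_0\|_F^2}K\lesssim R^2+t\mathcal E.\tag{5.3}$$
Lemma 5.6 completes the proof. ∎

**Proof of Theorems 3.1 and 3.3.** Take
$$S=\nu^2\Sigma/K,\qquad q_0=-\bar y,\qquad D=\sqrt KR/\nu.$$
Let $\epsilon^2=Cn\mathcal E$ in the smooth case and $\epsilon^2=Cn\mathcal E_+$ for the ReLU, with $C$ large. These quantities do not depend on the initialization. Apply Lemma 5.4 conditionally on the sample and Lemma 5.6 conditionally on the initialization, with $\delta/5$ for each event.

Hypothesis (H1) follows from Lemma 5.4(a). Hypothesis (H3) follows from Lemma 5.4(d), because $\beta^2D^2=n\rho KR^2$. For (H2), Lemmas 5.3 and 5.4(b) give
$$\frac{D^2}n\|\mathcal J(W)-A\|^2\lesssim\frac{\rho R^2}k\Big(K+\chi\max_i\|\phi'(Wx_i)-\phi'(W_0x_i)\|^2\Big).$$
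Let $\|W-W_0\|_F\le3D$. For smooth $\phi$ the maximum is at most $9KR^2/\nu^2$, so the right side is $\lesssim\mathcal E$. For the ReLU, Lemma 5.4(c) shows that it is $\lesssim\mathcal E_+$. Thus (H2) holds.

In the smooth case, Theorem 4.2(iii) gives (5.3). For the ReLU, part (i) gives an iterate with the claimed residual and with $\nu^2\|W_\tau-W_0\|_F^2/K\le9R^2$. If $t\mathcal E_+\le cR^2$, then $m=T$ and part (ii) applies. In each case Lemma 5.6 yields the bound on the test error. ∎

**Proof of Corollary 3.2.** From $R^2\le n/\alpha_0^2$ we get $\rho K^2R^4\le\bar\alpha^{-4}$. From $\alpha_0\le\|X\|$ we get $\bar\alpha^4\le\rho\le1$. Since $\Lambda\lesssim\log2K$ and $\chi\le K$,
$$\mathcal E\lesssim b+\zeta^2+\frac{\log2K}{\zeta^2\bar\alpha^4k}\lesssim b+\zeta^2 .$$
Moreover $\|r_0\|\lesssim\sqrt n$. So (3.1) holds once $k\ge C/(\nu^2\rho)$, which the assumed width implies.

Now apply (3.2) with $t=\Gamma n/\alpha_0^2$. The first branch of $\mathcal G$ gives the new bound, and the second gives (2.2). ∎

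### 5.5 Proofs of the lower bounds (Theorem 3.4)

Write $x(\psi)=(\cos\psi,\sin\psi)$ and $g=f_1-f_2$. In both parts $R$ is taken sufficiently large.

#### 5.5.1 The smooth activation

Let $s$ be a large integer and $\psi=3\cdot2^{-s}$. The input $x(0)$ has class 2 and probability $p$, a small constant. The inputs $x(\pm\psi)$ have class 1 and probability $(1-p)/2$ each.

**Step I: The kernel norm.** We have $\phi_*'(z)=\sum_ib_i\cos(2^iz)$ with $b_i=2^{-i-1}i^{-2}$. For $u=x^Tx'$, the Gaussian characteristic function gives
$$\kappa(x,x')=\sum_{i,j}b_ib_j\,e^{-(4^i+4^j)/2}\,u\cosh(2^{i+j}u).$$
Each term is a power series in $u$ with nonnegative coefficients, and so is a positive semidefinite kernel.

On our three inputs, the term $i=j=s$ has diagonal entries at least $b_s^2/2$. Its off-diagonal entries are nonnegative and at most $b_s^2e^{-4^s(1-\cos\psi)}\le b_s^2e^{-4}$. The smallest eigenvalue of the kernel matrix is therefore at least $b_s^2/3$. By Lemma A.1, $(y,R)$ is a target with $R=3/b_s=6s^22^s$. In particular, $\psi\lesssim(\log^2R)/R$.

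**Step II: Gradient descent fits the majority class.** Consider a second target, given by $h_1=\Phi(x(0))/\|\Phi(x(0))\|^2$ and $h_2=0$. The term $i=j=1$ above shows that $\|h_1\|^2\le32$. By (A.1), $\langle h_1,\Phi(x)\rangle=1+O(\psi)$ on all three inputs.

With probability $0.99$, at most $100pn$ samples have class 2. Apply Theorem 3.1 to the second target with $\delta=0.01$. On its event $\|r_0\|\le2\sqrt n$. Since $\|X\|^2\ge n/2$ and $\nu^2k\ge32$, condition (3.1) holds. Thus
$$\frac{\|r_T\|^2}n\lesssim p+\psi^2+\nu^2+\frac1{\nu^2k}+\frac1t .$$
For suitable constants, this gives $\|r_T\|^2/n\le1/4$.

**Step III: The second difference of the network is small.** With probability $0.99$, $\|W_0\|_F^2\le200k$. Lemma 5.2 gives $\|W_T-W_0\|_F^2\le16t/\nu^2$. The second derivative of $\phi_*(w^Tx(\cdot))$ is at most $\|w\|^2+\|w\|$ in absolute value. Hence, at $W_T$,
$$\begin{aligned}|g(x(\psi))-2g(x(0))+g(x(-\psi))|&\lesssim\frac{\psi^2\nu}{\sqrt k}\big(k+\|W_T\|_F^2\big)\\&\lesssim\log^4R\,\Big(\frac{\nu\sqrt k}{R^2}+\frac\Gamma{\nu\sqrt k}\Big).\end{aligned}$$
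In the stated range of $k$, the left side is at most $1/10$.

Suppose that all three inputs are classified correctly. Then $g(x(\pm\psi))\ge0\ge g(x(0))$, which forces $|g|\le1/10$ at all three. Every sample then has squared residual at least $(9/10)^2/2>1/4$, contradicting Step II. So $\mathrm{Err}(W_T)\ge p$. ∎

#### 5.5.2 The ReLU

Let $\psi=2\pi/R^2$ and $x_\pm=x(\pm\psi)$. The input $x_+$ has class 1 and probability $3/4$. The input $x_-$ has class 2 and probability $1/4$. The kernel matrix of the two inputs has diagonal entries $1/2$ and off-diagonal entries $(1/2-\psi/\pi)\cos2\psi$. Its smallest eigenvalue is at least $\psi/\pi$, so $(y,R)$ is a target by Lemma A.1.

We show that the network outputs nearly the mean label on both inputs. Only neurons near their kink could separate the inputs quickly, and these cannot move far.

**Step I: The dynamics.** Let $\mathcal S=\{j:V_{1j}\ne V_{2j}\}$ and $\sigma_j=\operatorname{sign}V_{1j}$. For $j\in\mathcal S$, put
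$$a_j=\nu\sqrt{2k}\,w_{j1}\cos\psi,\qquad b_j=\nu\sqrt{2k}\,w_{j2}\sin\psi.$$
Then $g(x_\pm)=\frac1k\sum_{j\in\mathcal S}\sigma_j(a_j\pm b_j)_+$.

Let $p_\pm$ be the empirical frequencies of $x_\pm$, and put
$$e_\pm=p_\pm(g(x_\pm)\mp1),\qquad I_{j\pm}=\mathbf 1\{a_j\pm b_j>0\},\qquad h=\eta n\nu^2\cos^2\psi.$$
Since $\|X\|^2\ge n\cos^2\psi$, we have $h\le1$. Also $hT=2t\cos^2\psi$. One gradient step is
$$\begin{aligned}a_j&\leftarrow a_j-h\sigma_j(e_+I_{j+}+e_-I_{j-}),\\ b_j&\leftarrow b_j-h\sigma_j\tan^2\psi\,(e_+I_{j+}-e_-I_{j-}).\end{aligned}$$
Superscripts will denote time. Define $U^0=0$ and $U^{\tau+1}=U^\tau-h(e_+^\tau+e_-^\tau)$. If neuron $j$ is active on both inputs, then $a_j$ changes by $\sigma_j(U^{\tau+1}-U^\tau)$. If it is active on neither, it never moves again.

**Step II: The initialization.** Let $M=101$ and $H_j=|b_j^0|+1$. Call $j\in\mathcal S$ *near* if $|a_j^0|\le H_j+M$, and *far* otherwise. Each of the following holds with probability at least $0.99$:

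1. $\bar p:=p_+-p_-\ge2/5$;
2. $\gamma:=\frac1k\#\{j\in\mathcal S:a_j^0>0\}\ge1/5$;
3. $g_*:=g^0(x_+)$ satisfies $|g_*|\le9$;
4. $|g^0(x_-)-g_*|\le1/100$;
5. $Z:=\frac1k\sum_{j\text{ near}}(H_j+M)\le1/100$.

The first two hold because the means are $1/2$ and $1/4$, and $n,k\ge C$. The next two follow from $\mathbb Eg_*^2\le\nu^2/2$ and $\mathbb E(g^0(x_-)-g_*)^2\le8\nu^2\psi^2$. For the last, $a_j^0$ is independent of $b_j^0$ and has density $\lesssim1/(\nu\sqrt k)$. Therefore
$$\mathbb EZ\lesssim\frac{\mathbb E(H_j+M)^2}{\nu\sqrt k}\lesssim\nu\sqrt k\,\psi^2+\frac1{\nu\sqrt k}.$$
This is as small as we like when $C\le\nu^2k\le cR^8$, for suitable constants. From now on we assume all five events.

**Step III: The two outputs move together.** We claim that for all $\tau\le T$,
$$|g^\tau(x_\pm)-g_*-\gamma U^\tau|\le1/10 .\tag{5.4}$$
Suppose this holds at all times before $\tau$. Put $G^s=g_*+\gamma U^s-\bar p$. For $s<\tau$ we have $|e_+^s+e_-^s-G^s|\le1/10$, so $|G^{s+1}|\le(1-\gamma h)|G^s|+\gamma h/10$. Since $|G^0|\le10$,
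$$|G^s|\le10(1-\gamma h)^s+1/10\qquad(s\le\tau).\tag{5.5}$$
It follows that $|U^s|=|G^s-G^0|/\gamma\le M$ for $s\le\tau$, and that $|e_+^s|+|e_-^s|\le M$ for $s<\tau$. So each step before time $\tau$ changes $a_j$ by at most $M$. Also, since $t\le cR^4$,
$$|b_j^s-b_j^0|\le2Mt\sin^2\psi\le1/100\qquad(s\le\tau).$$

We now compare the change in $\sigma_j(a_j\pm b_j)_+$ between times $0$ and $\tau$ with $U^\tau\mathbf 1\{a_j^0>0\}$.

*Far neurons.* If $a_j^0<0$, the neuron never moves. If $a_j^0>0$, induction on $s$ shows that $a_j^s=a_j^0+\sigma_jU^s>H_j$, so it stays active on both inputs. In either case the discrepancy is at most $1/100$.

*Near neurons.* We show that $|a_j^\tau|\le H_j+3M$. We may assume $|a_j^\tau|>H_j$. Let $s_0$ be the smallest time such that $|a_j^s|>H_j$ throughout $[s_0,\tau]$. Then $|a_j^{s_0}|\le H_j+M$, either because $s_0=0$ or by the bound on one step. Throughout $[s_0,\tau]$, the neuron is active on both inputs or on neither. Hence $a_j^\tau-a_j^{s_0}=\sigma_j(U^{s_1}-U^{s_0})$ for some $s_1\le\tau$, and this is at most $2M$ in absolute value. The discrepancy of a near neuron is therefore at most
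$$|a_j^\tau|+|a_j^0|+1/100+M\le5(H_j+M).$$

Summing over the neurons, the left side of (5.4) is at most $1/100+1/100+5Z<1/10$. This proves the claim.

Finally, (5.4) and (5.5) give
$$g^T(x_-)\ge\bar p-\tfrac15-10e^{-hT/5}>0$$
for $t\ge C$. So $x_-$ is misclassified, and $\mathrm{Err}(W_T)\ge1/4$. ∎

## References

1. S. Oymak, Z. Fabian, M. Li, M. Soltanolkotabi. Generalization guarantees for neural networks via harnessing the low-rank structure of the Jacobian. arXiv:1906.05392.
2. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.
3. S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML 2019.
4. D. Richards, I. Kuzborskij. Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel. arXiv:2107.12723.
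5. Y. Lei, R. Jin, Y. Ying. Stability and generalization analysis of gradient methods for shallow neural networks. arXiv:2209.09298.
6. E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
7. M. Nguyen, N. Mücke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.
8. J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.
9. R. Marreddy, C. Liu. Label-NTK alignments and a tighter convergence bound in the NTK regime. arXiv:2605.25275.
10. Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292.
11. H. Taheri, C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. arXiv:2302.09235.
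12. A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. arXiv:2206.12802.
13. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.
14. A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. arXiv:1911.09873.
15. R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.
16. A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. ALT 2024.
17. Y. Lei, Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505.
18. R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.
19. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS 2010.
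20. Y. Lei, Ü. Dogan, D.-X. Zhou, M. Kloft. Data-dependent generalization bounds for multi-class classification. IEEE Trans. Inform. Theory, 2019.
21. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
23. S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. Constructive Approximation, 2007.
24. M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
25. A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT 2016.
26. P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.

## Appendix A. Targets for clustered data (proofs for Section 3.4)

For smooth $\phi$ and unit vectors $x,x'$, we have
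$$\|\phi'(w^Tx)x-\phi'(w^Tx')x'\|\le\|x-x'\|+|w^T(x-x')|.$$
Taking $L^2$ norms in $w$ gives
$$\|\Phi(x)-\Phi(x')\|\le2\|x-x'\|.\tag{A.1}$$

**Lemma A.1.** Let $\mu_1,\dots,\mu_N$ be unit vectors, each assigned to a class, with at most $Q$ in any class. Suppose their kernel matrix $H$ satisfies $H\succeq\lambda I$ with $\lambda>0$. Then there is a target with $R^2=N/\lambda$ such that
$$\|\bar y_i-y_i\|^2\le\frac Q\lambda\|\Phi(x_i)-\Phi(\mu)\|^2$$
for every $i$ and every center $\mu$ in the class of $x_i$.

*Proof.* Let $Y\in\mathbb R^{N\times K}$ contain the one-hot labels of the centers, and set $h_\ell=\sum_a(H^{-1}Y)_{a\ell}\Phi(\mu_a)$. Then $\langle h_\ell,\Phi(\mu_a)\rangle=Y_{a\ell}$. The Gram matrix of $h_1,\dots,h_K$ is $Y^TH^{-1}Y$. Its trace is at most $N/\lambda$, which gives the value of $R$. Its operator norm is at most $Q/\lambda$, which gives the inequality. ∎

**Proof of Corollary 3.6.** Lemma A.1 and (A.1) give a target with $R^2=KQ/\lambda\ge1$ and bias at most $4Q\sigma^2/\lambda\le4\zeta$. The choices of $\nu$ and $k$ then give $\mathcal E\lesssim\zeta$. They also give (3.1), since $2\eta\nu\|X\|\|r_0\|\lesssim1/\nu$. With $t=R^2/\zeta$ we have $\mathrm{Opt}\le2\zeta$ and $t\mathcal E\lesssim R^2$. Theorem 3.1 now gives the result. ∎
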